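# Initialization Stability Beyond Mirror Descent: A Square-Root Law for Non-Euclidean Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Descent (MD) can amplify a small change in its initialization exponentially, whereas Gradient Descent (GD) does not amplify it at all. We ask how much of this instability is forced by the geometry, and is therefore shared by every algorithm. We consider methods that retain the guarantee of MD on smooth convex objectives: an error of $L/T$ times the divergence between a minimizer and the initialization.

We prove a dichotomy. If the norm is equivalent to a Euclidean one, uniformly in the dimension, then constant amplification is attainable. In every other geometry that admits a dimension-free regularizer, every such first-order method amplifies perturbations by $\Omega(\sqrt T)$ in high dimension, already on quadratic objectives. The same lower bound holds for the KL guarantee on the simplex.

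We match these bounds by recentering the regularizer at the initialization. The resulting method has amplification $O(\sqrt T)$, with additional factors of $\log d$ on the simplex. For methods on the simplex that stay near their initialization, we determine the optimal response to an $\varepsilon$-perturbation at all scales: it is $\widetilde\Theta(\min\{\varepsilon\sqrt T,\sqrt\varepsilon\})$.

## 1 Introduction

Mirror Descent (Nemirovski and Yudin, 1983) is the standard way to adapt a gradient method to a norm. Given a strongly convex regularizer $R$ with Bregman divergence $D_R$, it iterates
$$
w_{t+1}=\arg\min_w\{\eta\langle\nabla F(w_t),w\rangle+D_R(w,w_t)\}.
$$
If $F$ is convex and $L$-smooth and $\eta=1/L$, then for every minimizer $w^\star$ (see Lu et al., 2018),
$$
F(w_T)-F(w^\star)\le \frac{L\,D_R(w^\star,w_0)}{T}. \tag{1}
$$
This is a warm-start guarantee: a better initialization yields a better output. It matters most when $w_0$ is a pretrained model. In that situation one also wants nearly identical initializations to produce nearly identical outputs.

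In Euclidean geometry GD meets both requirements, because its update is nonexpansive (Hardt et al., 2016). Vansover-Hager, Schliserman, Schlisselberg and Koren (2026) showed that MD does not. On the simplex, for example, it can turn a perturbation $\varepsilon$ into $\Omega(\min\{1,\varepsilon e^{\eta T}\})$.

They studied two remedies. A Bregman anchor at the initialization keeps the warm start, but remains exponentially unstable on the simplex. An anchor at a fixed point is stable, but its error is governed by the distance from the anchor to $w^\star$, so the warm start is lost. They left open whether a stability guarantee that scales with $\varepsilon$ is possible.

Behind these results lies a question about all algorithms. *Can any method combine the warm-start guarantee of MD with the stability of GD?*

We show that this is possible only in Euclidean geometry, and we determine the price elsewhere: **accuracy $1/T$ costs amplification $\Theta(\sqrt T)$**. There is no intermediate growth rate. The exponent for $\ell_{1.99}$ is the same as for $\ell_1$, while for $\ell_2$ it is zero. The exponential instability of MD can therefore be removed, but a polynomial instability cannot.

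### 1.1 Summary of contributions

We say that an algorithm has *rate $\tau$* if it satisfies (1) with $\tau$ in place of $T$, however many steps it takes.

- **Every non-Euclidean norm forces amplification $\Omega(\sqrt\tau)$** (Theorem 2). This holds for all randomized first-order methods in sufficiently high dimension. It also holds for algorithms with unlimited access to $F$, provided they leave minimizers in place.

- **The KL guarantee on the simplex forces the same amplification** (Theorem 3). Here the construction is explicit, and the dimension and the inverse perturbation size need only be polynomial. For algorithms that stay near their initialization we prove the lower bound $\Omega(\min\{\varepsilon\sqrt\tau,\sqrt\varepsilon\})$ for every $\varepsilon\le1/2$.

- **Recentered anchoring attains these bounds** (Theorem 6). It uses $\widetilde O(\sqrt\tau)$ gradient queries and does not need to know $\varepsilon$. The randomized version has no additive term in its stability bound. The deterministic version has one that decays exponentially in the number of queries.

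| Algorithm | Type | Geometry | Stability at rate $\tau$ | Reference |
|---|---|---|---|---|
| GD | Upper | Euclidean | $\varepsilon$ | Hardt et al. (2016) |
| Entropic MD | Lower | Simplex, $d\ge1/\varepsilon$ | $\Omega(\min\{1,\varepsilon e^{\tau}\})$ | Vansover-Hager et al. (2026) |
| Any first-order method | Lower | Any non-Euclidean norm | $\Omega(\varepsilon\sqrt\tau)$ | Theorem 2 |
| Any first-order method | Lower | Simplex, $\varepsilon\le\tau^{-2}$ | $\Omega(\varepsilon\sqrt\tau)$ | Theorem 3(i) |
| Any faithful algorithm | Lower | Simplex | $\Omega(\min\{\varepsilon\sqrt\tau,\sqrt\varepsilon\})$ | Theorem 3(ii) |
| Algorithm 1 | Upper | Any norm with a $\beta$-regular $R$ | $O(\varepsilon\sqrt{\beta\tau})$ | Theorem 6(i) |
| Algorithm 1 | Upper | Simplex | $\widetilde O(\min\{\varepsilon\sqrt\tau,\sqrt\varepsilon\})$ | Theorem 6(ii) |

*Table 1. Bounds for $L=1$, with $\tau$ and then $d$ sufficiently large. Regular regularizers are defined in Section 2 and faithful algorithms in Section 4.*

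### 1.2 Related work

**Initialization stability and reproducibility.** Attia and Koren (2021) proved exponential initialization instability for Nesterov's method, and Vansover-Hager et al. (2026) did so for MD. For smooth convex objectives in Euclidean geometry the optimal sensitivity is $\Theta(\varepsilon)$ (Ahn et al., 2022). Zhang et al. (2023) attain it at a nearly accelerated rate by approximating a Euclidean proximal step. Dahl et al. (2026) prove reproducibility bounds for stochastic MD under compatibility conditions that do not cover the entropy on the simplex.

**Lower bounds.** Asi et al. (2021) showed that one step of entropic MD can be expansive. Ohta and Sturm (2012) studied the failure of contraction for gradient flows on non-Euclidean normed spaces. These results concern particular dynamics. Chen et al. (2018) give an algorithm-independent trade-off between convergence and *uniform* stability. That trade-off is statistical and is already present in Euclidean space. To our knowledge, ours are the first algorithm-independent bounds on initialization stability that separate geometries.

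**Stabilization by regularization.** Regularization yields uniformly stable methods in non-Euclidean norms (Attia and Koren, 2022; Vary et al., 2024). The latter work already uses a regularizer centered at the starting point. Our algorithm follows this approach and that of Zhang et al. (2023). Its inner loop is a standard accelerated scheme (Gasnikov and Nesterov, 2018; Diakonikolas and Guzmán, 2024). What we add is the analysis of its dependence on the center, and the proof that this dependence is optimal.

**Retractions in Banach spaces.** A Banach space is isomorphic to a Hilbert space if all its closed subspaces are complemented (Lindenstrauss and Tzafriri, 1971). Combined with the linearization method of Lindenstrauss (1964), this characterizes Hilbert space through Lipschitz retractions; see Hájek and Medina (2021, Theorem 6.1). These are the closest mathematical antecedents of Theorem 2, and we borrow both the graph construction and the idea of linearizing by averaging. They concern exact retractions, which correspond to $\tau=\infty$. We need an approximate version, with the error measured by a smooth objective and with the sharp dependence on that error.

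## 2 Preliminaries

**Objectives and guarantees.** The domain $\mathcal W$ is either $\mathbb R^d$ with a norm $\|\cdot\|$, or the simplex $\Delta_d$ with the $\ell_1$ norm. Its relative interior is $\mathcal W^\circ$, and $\mathcal T$ is the span of $\mathcal W-\mathcal W$. We write $|\cdot|$ for the Euclidean norm. An *objective* is a convex function $F$ on $\mathcal W$ that attains its minimum $F^\star$ and satisfies $\|\nabla F(w)-\nabla F(w')\|_*\le L\|w-w'\|$. Algorithms may be randomized.

**Definition 1 (Rate).** An algorithm $A$ has *rate $\tau\ge1$ with respect to $\Psi$* if
$$
\mathbb E F(A(w_0))-F^\star\le \frac{L\,\Psi(w^\star,w_0)}{\tau}
$$
for every objective $F$, every minimizer $w^\star$ and every $w_0\in\mathcal W^\circ$. We use $\Psi=D_R$ and $\Psi(v,w)=\frac12\|v-w\|^2$. In the second case we speak of *norm rate* $\tau$.

Norm rate $\tau$ implies rate $\tau$ with respect to $D_R$ for every $1$-strongly convex $R$. On the simplex this includes the KL divergence.

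**Initialization stability.** Let $\mathrm{Was}$ be the $1$-Wasserstein distance induced by $\|\cdot\|$. We compare randomized outputs in this distance, as is done for Lipschitz continuous algorithms (Kumabe and Yoshida, 2023).

**Definition 2 (Stability).** For a given objective, let
$$
\delta_A(w_0,\varepsilon)=\sup\{\mathrm{Was}(A(w_0),A(w_0')):\ w_0'\in\mathcal W^\circ,\ \|w_0'-w_0\|\le\varepsilon\}.
$$
Let $\delta_A(\varepsilon)$ be the supremum of this quantity over all objectives and all $w_0\in\mathcal W^\circ$.

For deterministic algorithms this is the notion of Attia and Koren (2021). A lower bound on it applies to every coupling of two runs, including runs with a shared seed.

**Geometries.** A *geometry* is a norm on the finitely supported real sequences. It induces a norm on each $\mathbb R^d$. The *distortion* of a finite-dimensional norm is the least $a$ for which some Euclidean norm satisfies $|z|\le\|z\|\le a|z|$. A geometry is *Euclidean* if the distortions of the spaces $\mathbb R^d$ are bounded, and *non-Euclidean* otherwise.

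A differentiable function $R$ on $\mathbb R^d$ is *$\beta$-regular* if it is $1$-strongly convex and $0\le R(z)\le\frac\beta2\|z\|^2$. For the $\ell_p$ and Schatten-$p$ norms with $1<p\le2$, the function $\|z\|^2/(2(p-1))$ is $\frac1{p-1}$-regular in every dimension (Ball et al., 1994).

**Classes of algorithms.** An algorithm that knows $F$ completely can ignore $w_0$ and return a canonical minimizer, so a lower bound requires some restriction. Either of the following suffices.

- An *$N$-query method* makes $N$ adaptive queries to $(F,\nabla F)$. Its queries and its output are arbitrary measurable functions of $w_0$, the random seed and the previous answers.
- A *conservative algorithm* has unrestricted access to $F$, but returns $w_0$ whenever $w_0$ is a minimizer. For such algorithms, read $N=0$ in the statements below.

The next lemma turns an algorithm of either kind into a deterministic map that nearly fixes a set of minimizers. It is proved in Appendix A.

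**Lemma 1.** *Let $F_0(w)=\alpha|Qw|^2$ be $\frac L2$-smooth, where $Q$ is linear and $\alpha>0$. Let $\bar w\in\mathcal W^\circ\cap\ker Q$. Let $G_0$ be the projection onto the last $m\ge N+1$ coordinates, assume $G_0(\mathcal T\cap\ker Q)=\mathbb R^m$, and put*
$$
K=\{v\in\mathcal W^\circ:\ Qv=0,\ G_0v=G_0\bar w\}.
$$
*Let $u_1,u_2,\dots$ be random vectors with densities on $\mathcal T$. Assume that each compact $\mathcal C\subset\mathcal W^\circ$ satisfies $u_j+\mathcal C\subset\mathcal W^\circ$ almost surely for large $j$. Assume also that $\mathbb E\Psi(u_j+v,u_j+w)$ converges locally uniformly on $\mathcal W^\circ\times\mathcal W^\circ$ to a continuous function $\Psi_\infty(v,w)$.*

*Suppose that an $N$-query method or a conservative algorithm $A$ has rate $\tau$ with respect to $\Psi$, and that $\delta_A(\varepsilon)\le\Lambda\varepsilon$. Then there is a map $P:\mathcal W^\circ\to\mathbb R^d$ such that, for all $w,w'\in\mathcal W^\circ$ and $v\in K$,*

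(a) $\|P(w)-P(w')\|\le\Lambda(\|w-w'\|+\varepsilon)$;

(b) $\|P(v)-v\|\le\Lambda\varepsilon$;

(c) $F_0(P(w))\le L\,\Psi_\infty(v,w)/\tau$.

## 3 Unavoidable Instability in Non-Euclidean Norms

Our first theorem assumes nothing about the geometry except that it is not Euclidean. Throughout this section $\mathcal W=\mathbb R^d$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every non-Euclidean geometry and every $\tau\ge1$ there is $d_0$ such that, for all $N$, all $d>d_0+N$ and all $\varepsilon>0$, every $N$-query method and every conservative algorithm $A$ on $\mathbb R^d$ satisfies the following.*

(i) *If $A$ has norm rate $\tau$, then $\delta_A(\varepsilon)\ge(c\sqrt\tau-1)\,\varepsilon$.*

(ii) *If $A$ has rate $\tau$ with respect to $D_R$ for a $\beta$-regular $R$, then $\delta_A(\varepsilon)\ge(c\sqrt\tau/\beta-1)\,\varepsilon$.*

*Both bounds hold already over convex quadratic objectives.*

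For fixed $\beta$, the guarantee (1) thus forces amplification $\Omega(\sqrt T)$, and an accelerated $1/T^2$ guarantee forces $\Omega(T)$. Additional queries do not help, as long as the dimension is large enough.

The theorem also rules out the usual route to stability. No update rule satisfying (1) can be nonexpansive in a metric uniformly equivalent to the norm, even if the metric depends on $F$. Such a rule would have $\delta_A(\varepsilon)=O(\varepsilon)$ for all $T$.

*Proof sketch.* We find two independent blocks of $n$ linear features of $w$. The first, $\pi_1w$, carries a norm $\|\cdot\|_Z$ of distortion $a\ge\tau$. The second, $\pi_2w$, is Euclidean. The objective is proportional to $|Qw|^2$, where
$$
Q=\pi_1+\pi_2/\mu .
$$
By Lemma 1 and Gaussian averaging, the algorithm yields a linear map $U$ that sends a residual $y=Qw$ to a correction $Uy$. Each residual is removed in the first block, removed in the second block, or left in place:
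$$
y=\pi_1Uy+\pi_2Uy/\mu+(I-QU)y .
$$
This writes the identity of $Z$ as a sum of three maps that pass through Euclidean space. If the amplification is $\Lambda$, the three maps account for distortion of order $\Lambda\mu$, $a\Lambda/\mu$ and $a\mu/\sqrt\tau$. Together they must account for all of $a$, so
$$
a\lesssim\Lambda\mu+\frac{a\Lambda}{\mu}+\frac{a\mu}{\sqrt\tau}.
$$
Taking $\mu$ to be a small multiple of $\sqrt\tau$ gives $\Lambda\gtrsim\sqrt\tau$. For part (ii), a large random translation of the objective averages $D_R$ into a quadratic form. The complete proof is in Appendix B. ∎

## 4 Unavoidable Instability in KL Geometry

Theorem 2 does not cover the simplex, where the domain is bounded and the guarantee is stated in KL divergence. Here we use an explicit least-squares problem, which also shows at what perturbation sizes the instability appears.

We call an algorithm *$C$-faithful* if
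$$
\mathbb E\|A(w_0)-w_0\|_1\le C\sqrt{\mathrm{KL}(w^\star\|w_0)}
$$
for every objective, minimizer $w^\star$ and initialization $w_0$. Such an algorithm does not move much farther than it needs to. Entropic MD with $\eta\le1/L$ is $2\sqrt2$-faithful, by Pinsker's inequality and the monotonicity of $\mathrm{KL}(w^\star\|w_t)$.

**Theorem 3.** *Let $A$ be an algorithm on $\Delta_d$ with rate $\tau$ with respect to the KL divergence.*

(i) *If $A$ is an $N$-query method or is conservative, $d\ge\tau^2+N+1$ and $0<\varepsilon\le\tau^{-2}$, then $\delta_A(\varepsilon)\ge(c\sqrt\tau-1)\,\varepsilon$ for an absolute constant $c>0$.*

(ii) *If $A$ is $C$-faithful, $d\ge\max\{2,\tau\}$ and $0<\varepsilon\le\frac12$, then*
$$
\delta_A(\varepsilon)\ge c_C\min\{\varepsilon\sqrt\tau,\sqrt\varepsilon\},
$$
*where $c_C>0$ depends only on $C$.*

The proof encodes random signs in the initialization. It shows that an output which is both accurate and stable must be almost uncorrelated with these signs, and hence far from the initialization. This is a nonlinear form of the classical use of matrices with small entries to bound projection constants (Sobczyk, 1941).

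*Proof.* **Construction.** Let $\ell$ be an odd prime and $n$ a positive integer with
$$
\ell\le\tau/1024,\qquad n\le\ell^2,\qquad 2n<d,\qquad n\varepsilon\le\tfrac12. \tag{2}
$$
For $j,k\in\mathbb Z_\ell$ consider the unit vectors
$$
\ell^{-1/2}\big(e^{2\pi\mathrm i(jt^2+kt)/\ell}\big)_{t\in\mathbb Z_\ell}\in\mathbb C^\ell=\mathbb R^{2\ell}
$$
(Alltop, 1980). A quadratic Gauss sum has modulus $\sqrt\ell$, so distinct vectors have inner product at most $\ell^{-1/2}$ in absolute value. Let $V\in\mathbb R^{2\ell\times n}$ have $n$ of them as columns. Then $H=V^\top V-I$ has zero diagonal, and its entries are bounded by $\ell^{-1/2}$.

Define $X:\mathbb R^d\to\mathbb R^n$ by $(Xw)_i=w_{2i-1}-w_{2i}$, and set
$$
Q=VX,\qquad F_0(w)=\tfrac L4|Qw|^2 .
$$
Since $|Qw|\le\|Xw\|_1\le\|w\|_1$, the function $F_0$ is $\frac L2$-smooth.

Let $\bar w$ put mass $1/(4n)$ on each of the first $2n$ coordinates and spread the remaining half evenly over the others. Write $\sigma=\varepsilon/2$. For $s\in\{\pm1\}^n$ let
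$$
w^s=\bar w+\frac\sigma2\sum_{i=1}^ns_i(e_{2i-1}-e_{2i}).
$$
Then $Xw^s=\sigma s$, and flipping one sign moves $w^s$ by exactly $\varepsilon$. By (2), the first $2n$ coordinates of $w^s$ are at least $1/(8n)$. Below, $s$ is uniformly random.

**A nearby minimizer.** Let $z$ be the orthogonal projection of $\sigma s$ onto the row space of $V$, so that $\mathbb E|z|^2\le2\ell\sigma^2$. Define $\xi\in\mathbb R^{2n}_+$ by $\xi_{2i-1}=(-z_i)_+$ and $\xi_{2i}=(z_i)_+$. Let $b$ be the block of the first $2n$ coordinates of $w^s$. Obtain $v^s$ from $w^s$ by replacing this block with $(b+\xi)/(1+2\|\xi\|_1)$.

The block keeps mass $\frac12$, so $v^s\in\Delta_d^\circ$. Also $Qv^s$ is a multiple of $V(\sigma s-z)=0$, so $v^s$ minimizes $F_0$. Bounding KL by the $\chi^2$ divergence gives
$$
\mathrm{KL}(v^s\|w^s)\le\frac{\sum_i\xi_i^2/b_i-2\|\xi\|_1^2}{(1+2\|\xi\|_1)^2}\le8n|z|^2 .
$$
Therefore
$$
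\mathbb E\,\mathrm{KL}(v^s\|w^s)\le16n\ell\sigma^2. \tag{3}
$$

**The main inequality.** Let $P$ be any map satisfying $F_0(P(w^s))\le L\,\mathrm{KL}(v^s\|w^s)/\tau$ for all $s$. Put $p(s)=XP(w^s)$. Let $\bar\delta$ be the average of $\|P(w^s)-P(w^{s'})\|_1$ over pairs $s,s'$ that differ in one sign. We estimate the three terms of the identity
$$
\mathbb E\langle p(s),s\rangle=\mathbb E\langle Vp(s),Vs\rangle-\mathbb E\langle p(s),Hs\rangle .
$$
Since $\langle Xw^s,s\rangle=n\sigma$, the left side is at least $n\sigma-\mathbb E\|P(w^s)-w^s\|_1$.

By (3), $\mathbb E|Vp(s)|^2\le64n\ell\sigma^2/\tau$. As $\mathbb E|Vs|^2=n$, the first term on the right is at most $8n\sigma\sqrt{\ell/\tau}\le n\sigma/4$.

For the last term, let $s^{i,\pm}$ be $s$ with its $i$th sign set to $\pm1$. Then
$$
|\mathbb E\langle p(s),Hs\rangle|=\frac12\Big|\sum_{i=1}^n\mathbb E\langle p(s^{i,+})-p(s^{i,-}),He_i\rangle\Big|\le\frac{n\bar\delta}{2\sqrt\ell}.
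$$
Together these give
$$
\frac34n\sigma\le\mathbb E\|P(w^s)-w^s\|_1+\frac{n\bar\delta}{2\sqrt\ell}. \tag{4}
$$

**Part (ii).** Assume without loss of generality that $C\ge1$. Put $k=\lceil256C^2\rceil$ and $\ell_0=\min\{\tau/(4k),1/(2k\varepsilon)\}$.

If $\ell_0<2k$, the claimed bound is at most $\varepsilon$ for a small enough $c_C$. It then holds because a faithful algorithm returns its input when $F\equiv0$.

Otherwise choose a prime $\ell\in[\ell_0/2,\ell_0]$ and let $n=k\ell$. These choices satisfy (2). Let $P(w)=\mathbb EA(w)$, where $A$ is run on $F_0$. By Jensen's inequality (4) applies to $P$, and $\bar\delta\le\delta_A(\varepsilon)$. Faithfulness and (3) give
$$
\mathbb E\|P(w^s)-w^s\|_1\le4C\sigma\sqrt{n\ell}\le n\sigma/4 .
$$
Hence $\bar\delta\ge\sigma\sqrt\ell$, which is the claim.

**Part (i).** The claim is trivial for $\tau<6144$ if $c$ is small. Otherwise choose a prime $\ell\in[\tau/2048,\tau/1024]$ and let $n=\ell^2$. Then (2) holds, and $m=d-2n\ge N+1$.

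Suppose $\delta_A(\varepsilon)\le\Lambda\varepsilon$. Any change in the last $m$ coordinates can be balanced by equal changes in the first two, so $G_0(\mathcal T\cap\ker Q)=\mathbb R^m$. Apply Lemma 1 with $u_j$ uniform on the ball of radius $1/j$ in $\mathcal T$. Then $\Psi_\infty=\mathrm{KL}$ and $v^s\in K$, so (4) applies to the resulting map $P$.

Property (a) gives $\bar\delta\le4\Lambda\sigma$. Properties (a) and (b), Pinsker's inequality and (3) give
$$
\mathbb E\|P(w^s)-w^s\|_1\le(\Lambda+1)\,\mathbb E\|w^s-v^s\|_1+2\Lambda\varepsilon\le\frac{6(\Lambda+1)n\sigma}{\sqrt\ell}+4\Lambda\sigma .
$$
Substituting in (4) yields $\frac34\le12(\Lambda+1)/\sqrt\ell$, that is, $\Lambda+1\ge\sqrt\ell/16$. ∎

Part (ii) is in fact an average-case bound. It holds for a random $w^s$ and a random swap of two paired coordinates, and no coordinate of $w^s$ is smaller than $1/(4d)$.

## 5 Optimal Stability Through Recentered Anchoring

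### 5.1 Recentering the regularizer

The Bregman anchor $D_R(w,w_0)$ depends on the initialization through $\nabla R(w_0)$, which can change abruptly. We instead translate the regularizer. For a $\beta$-regular $R$ and $\lambda>0$, put $\kappa=L/\lambda$ and
$$
\mathrm{prox}(x)=\arg\min_{w\in\mathcal W}\{F(w)+\lambda R(w-x)\}.
$$
Let $\omega(\varepsilon)$ be the supremum of $\|\mathrm{prox}(x)-\mathrm{prox}(x')\|$ over $x,x'\in\mathcal W$ with $\|x-x'\|\le\varepsilon$.

The smoothness of $F$ can replace the smoothness that $R$ lacks. It is enough to control the maps associated with linear objectives,
$$
\Pi_\theta(x)=\arg\min_{w\in\mathcal W}\{\langle\theta,w\rangle+R(w-x)\}.
$$

**Lemma 4.** *If every $\Pi_\theta$ is $\Lambda_{\rm lin}$-Lipschitz on $\mathcal W$, then $\mathrm{prox}$ is $\Lambda_{\rm lin}(1+\frac12\sqrt\kappa)$-Lipschitz on $\mathcal W$.*

*Proof.* For $w,w'\in\mathcal W$ with gradients $g,g'$, and for $z\in\mathcal T$, we have
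$$
\langle g-g',z\rangle\le\langle g-g',w-w'\rangle+\tfrac L4\|z\|^2. \tag{5}
$$
Indeed, suppose $F$ is $C^2$, and let $\bar H$ be its average Hessian on the segment $[w',w]$. Then (5) follows from
$$
(w-w'-\tfrac z2)^\top\bar H(w-w'-\tfrac z2)\ge0\qquad\text{and}\qquad z^\top\bar Hz\le L\|z\|^2 .
$$
The general case follows by mollifying along $\mathcal T$ and using continuity of $\nabla F$.

Now let $w=\mathrm{prox}(x)$ and $w'=\mathrm{prox}(x')$. The optimality conditions give $w=\Pi_{g/\lambda}(x)$ and $w'=\Pi_{g'/\lambda}(x')$. Put $w''=\Pi_{g'/\lambda}(x)$. Strong convexity of $R$, and then (5) with $z=w''-w'$, give
$$
\lambda\|w-w''\|^2\le\langle g-g',w''-w\rangle\le\tfrac L4\|w''-w'\|^2 .
$$
Since $\|w''-w'\|\le\Lambda_{\rm lin}\|x-x'\|$, the triangle inequality finishes the proof. ∎

On $\mathbb R^d$ each $\Pi_\theta$ is a translation, so $\Lambda_{\rm lin}=1$. On the simplex we take
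$$
q=\max\{2,\log d\},\qquad p=\frac q{q-1},\qquad\beta=e^2(q-1),\qquad R(z)=\frac\beta2\|z\|_p^2. \tag{6}
$$
This function is $\beta$-regular for $\ell_1$, because $\|z\|_p\le\|z\|_1\le e\|z\|_p$. The next lemma, proved in Appendix C, handles the constraints.

**Lemma 5.** *On $\Delta_d$ with the regularizer (6), every $\Pi_\theta$ is $11q$-Lipschitz in $\ell_1$. Moreover, $\omega(\varepsilon)\le2\sqrt{\beta\varepsilon}$.*

### 5.2 A first-order implementation

Approximating $\mathrm{prox}$ leaves an additive error in the stability bound. To remove it, we randomize the center at a scale that vanishes at minimizers.

By John's theorem, fix a Euclidean norm $|\cdot|_\circ$ with $\|z\|\le|z|_\circ\le\sqrt d\|z\|$. Define
$$
x^+=\arg\min_{w\in\mathcal W}\Big\{\langle\nabla F(x),w\rangle+\frac L2|w-x|_\circ^2\Big\},\qquad t(x)=\frac{|x-x^+|_\circ}{8\sqrt d}.
$$

**Algorithm 1 (Recentered Anchoring).**

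*Input:* objective $F$, initialization $w_0$, $\beta$-regular $R$, rate $\tau$, number of steps $N$.

1. Set $\kappa=5\beta\tau$, $\lambda=L/\kappa$ and $S_0=0$. For $k\ge1$ set $S_k=\kappa^{-1}(1+\kappa^{-1/2})^{k-1}$ and $\alpha_k=S_k-S_{k-1}$.
2. Choose the center $x$. On $\mathbb R^d$, let $x=w_0+t(w_0)\xi$ with $\xi$ uniform in the unit ball. On $\Delta_d$, let $x=w_0+t(w_0)(\xi-w_0)$ with $\xi$ uniform in $\Delta_d$.
3. Set $x_0=v_0=x$. For $k=1,\dots,N$, compute
$$
\begin{aligned}
y_k&=(S_{k-1}x_{k-1}+\alpha_kv_{k-1})/S_k,\\
v_k&=\arg\min_{w\in\mathcal W}\Big\{\sum_{i\le k}\alpha_i\langle\nabla F(y_i),w\rangle+(1+S_k)\lambda R(w-x)\Big\},\\
x_k&=(S_{k-1}x_{k-1}+\alpha_kv_k)/S_k .
\end{aligned}
$$
4. Return $x_N$.

**Theorem 6.** *For a suitable $N=O(\sqrt{\beta\tau}\log(2d\beta\tau))$, Algorithm 1 is conservative, has norm rate $\tau$, and satisfies the following for all $\varepsilon>0$ simultaneously.*

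(i) *On $\mathbb R^d$, with any $\beta$-regular $R$,*
$$
\delta_A(\varepsilon)\le(3+\sqrt{5\beta\tau})\,\varepsilon .
$$

(ii) *On $\Delta_d$, with the regularizer (6), the algorithm is $9$-faithful and*
$$
\delta_A(\varepsilon)=O\Big(\min\big\{\varepsilon\sqrt\tau\log^{3/2}d,\ \sqrt{\varepsilon\log d}\big\}\Big).
$$

*In both settings, the deterministic variant with $x=w_0$ has norm rate $\tau$ whenever $S_N\ge1$. If $r$ is the distance from $w_0$ to the set of minimizers, this variant satisfies*
$$
\delta_A(w_0,\varepsilon)\le\omega(\varepsilon)+\beta(2r+\varepsilon)/\sqrt{S_N}.
$$

The proof is in Appendix C. Once $T$ exceeds a constant multiple of $\beta\log^2(2d\beta T)$, the choice $\tau=T$ gives the guarantee (1) with at most $T$ queries and no logarithmic loss in accuracy. For the deterministic variant with $N=\tau=T$, we have $1/\sqrt{S_N}=\sqrt{5\beta T}\,e^{-\Omega(\sqrt{T/\beta})}$. For outputs, this answers the question of Vansover-Hager et al. (2026) about explicit dependence on $\varepsilon$, and it does so while keeping the warm start.

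**Corollary 7 (Dichotomy).** *Consider a geometry that admits a $\beta$-regular function in every dimension, with $\beta$ fixed. Let*
$$
\Lambda^\star(\tau)=\sup_d\ \inf_A\ \sup_{\varepsilon>0}\ \delta_A(\varepsilon)/\varepsilon,
$$
*where $A$ ranges over conservative algorithms on $\mathbb R^d$ with norm rate $\tau$. Then $\Lambda^\star(\tau)=\Theta(1)$ if the geometry is Euclidean, and $\Lambda^\star(\tau)=\Theta(\sqrt\tau)$ otherwise. In both cases Algorithm 1 attains the optimal order.*

*Proof.* The objective $F\equiv0$ gives $\Lambda^\star\ge1$. The non-Euclidean case then follows from Theorems 2 and 6. In the Euclidean case, choose $|z|\le\|z\|\le a|z|$ with $a$ independent of $d$, and take $R=\frac{a^2}2|\cdot|^2$. The map $\mathrm{prox}$ is nonexpansive in $|\cdot|$, so $\omega(\varepsilon)\le a\varepsilon$. Inequality (13) in Appendix C gives $\delta_A(\varepsilon)\le(2a+1)\varepsilon$. ∎

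## 6 Discussion and Limitations

Outside Euclidean geometry, benefiting from a good initialization requires being sensitive to it. The necessary amplification is the square root of the rate $\tau$. It does not come from low-mass coordinates or from a particular update rule, and it is exponentially smaller than the amplification of MD.

**Open questions.**

- The bounds are tight in $\tau$ but not in $\beta$. What is the right dependence on $\beta$, and the right power of $\log d$ on the simplex?
- Theorem 6 controls outputs. Can all query points of an efficient method be made as stable?
- Lemma 4 reduces constrained problems to linear objectives. Which other domains satisfy an analogue of Lemma 5? The set of density matrices is a natural first case.

**Limitations.** The lower bounds are worst-case over objectives. Theorem 2 is unconstrained, has a non-explicit dimension, and takes a supremum over all initializations, so the perturbation may be very small relative to the distance to a minimizer. Theorem 3 has none of these restrictions. Finally, the bounds in Theorem 6 without an additive term concern the distribution of the output, and the coupling that attains them need not be the one given by a shared seed.

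## A Proof of Lemma 1

We add a random quadratic term to $F_0$. A method started at a minimizer of the new objective cannot find any other minimizer, and so must return its input.

**Construction.** Fix $j$ and let $u=u_j$. Independently, let $G\in\mathbb R^{m\times d}$ be uniform on the Frobenius ball of radius $1/j$ around $G_0$. Define
$$
F_{G,u}(w)=F_0(w-u)+\gamma|G(w-u-\bar w)|^2,
$$
where $\gamma>0$ is small enough that all these functions are $L$-smooth.

Fix $v\in K$. Since $G_0$ maps $\mathcal T\cap\ker Q$ onto $\mathbb R^m$, for large $j$ there is a point $v_G\in v+(\mathcal T\cap\ker Q)$, continuous in $G$, with
$$
G(v_G-\bar w)=0,\qquad\|v_G-v\|=O(1/j).
$$
For large $j$ the point $w_0=u+v_G$ lies in $\mathcal W^\circ$, and
$$
F_{G,u}(w)=F_0(w-w_0)+\gamma|G(w-w_0)|^2. \tag{7}
$$
In particular $w_0$ is a minimizer, with value $0$.

**The algorithm fixes $w_0$.** We claim that $A(w_0)=w_0$ almost surely on $F_{G,u}$. For conservative algorithms this is the definition.

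For an $N$-query method, the rate guarantee with $w^\star=w_0$ shows that the output has value $0$ almost surely. Hence $G(A(w_0)-w_0)=0$. It remains to show that the event
$$
\{G(A(w_0)-w_0)=0\ \text{ and }\ A(w_0)\ne w_0\}
$$
is null. The pair $(G,w_0)$ has a density. By Fubini's theorem we may therefore fix $w_0$ and the seed, and prove this for the function (7) with $G$ a standard Gaussian matrix.

Let $z_1,\dots,z_N$ be the query points minus $w_0$, and let $z_{N+1}$ be the output minus $w_0$. Put $Y_t=\mathrm{span}(z_1,\dots,z_t)$. The $t$th answer is determined by $z_t$, $Gz_t$ and $G^\top(Gz_t)$. Revealing these vectors in order amounts to making adaptively chosen linear measurements of $G$. Conditionally on the first $t$ rounds, the block of $G$ from $Y_t^\perp$ to $(GY_t)^\perp$ is therefore still standard Gaussian. This is the usual Gaussian conditioning argument, as in Bayati and Montanari (2011).

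For $t\le N$ we have $\dim GY_t<m$. Thus, if $z_{t+1}\notin Y_t$, then $Gz_{t+1}\notin GY_t$ almost surely. By induction, $G$ is almost surely injective on $Y_{N+1}$. This proves the claim.

**Averaging.** Define $P_j(w)=\mathbb E[A(u+w)-u]$, where $A$ is run on $F_{G,u}$ and the expectation is over $G$, $u$ and the seed. Splitting a segment into pieces of length at most $\varepsilon$ gives, for each $G$ and $u$,
$$
\mathrm{Was}(A(u+w),A(u+w'))\le\Lambda(\|w-w'\|+\varepsilon).
$$
Taking $w'=v_G$ and using the claim shows that $P_j(w)$ is well defined and bounded for large $j$. It also shows that $\|P_j(v)-v\|\le\Lambda\varepsilon+O(1/j)$. The displayed inequality gives (a) for $P_j$.

Finally, Jensen's inequality and the rate guarantee give
$$
F_0(P_j(w))\le\mathbb EF_{G,u}(A(u+w))\le\frac L\tau\,\mathbb E\Psi(u+v_G,u+w).
$$
Since $G$ and $u$ are independent, the right side tends to $L\Psi_\infty(v,w)/\tau$. The pointwise limit of $P_j$ along a free ultrafilter therefore satisfies (a), (b) and (c). ∎

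## B Proofs for Section 3

We use three classical theorems.

- **Joichi (1966).** A Banach space whose finite-dimensional subspaces have uniformly bounded distortion is isomorphic to a Hilbert space.
- **Dvoretzky (1961).** For every infinite-dimensional Banach space $Y$ and every $n$, there is a linear map $\iota:\mathbb R^n\to Y$ with $\frac12|\xi|\le\|\iota\xi\|\le|\xi|$.
- **Maurey (1974).** Suppose that $\mathbb E\|\sum_i\theta_i\|^2\le\beta\sum_i\mathbb E\|\theta_i\|^2$ for all independent centered random vectors $\theta_i$ in a Banach space $Y$. Then every operator from a subspace of $Y$ to a Hilbert space extends to $Y$, with its norm multiplied by at most $C\sqrt\beta$. Here $C$ is an absolute constant.

### B.1 Auxiliary lemmas

The first lemma provides the two blocks of features. It is a dual form of the construction of Lindenstrauss and Tzafriri (1971).

**Lemma 8.** *Let $\mathcal X$ be the completion of a non-Euclidean geometry, and let $\tau\ge1$. There are integers $n,d_0$, a norm $\|\cdot\|_Z$ on $\mathbb R^n$ of distortion $a\ge\tau$, and linear maps $\pi_1,\pi_2:\mathcal X\to\mathbb R^n$ such that*
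$$
|z|\le\|z\|_Z\le a|z|,\qquad\|\pi_1w\|_Z\le\|w\|,\qquad|\pi_2w|\le\|w\| .
$$
*Moreover, for all $z,h\in\mathbb R^n$ there is $w\in\mathbb R^{d_0}$ with $\pi_1w=z$, $\pi_2w=h$ and $\|w\|\le12(\|z\|_Z+|h|)$.*

*Proof.* The space $\mathcal X$ is not isomorphic to a Hilbert space, so neither is $\mathcal X^*$. By Joichi's theorem, $\mathcal X^*$ has a finite-dimensional subspace $Y_1$ of distortion $a\ge\tau$. Its dual $Z$ has the same distortion. Identify $Z$ with $\mathbb R^n$ so that $|z|\le\|z\|_Z\le a|z|$. Let $\pi_1w\in Z$ be the functional $\theta\mapsto\langle\theta,w\rangle$ on $Y_1$.

Choose finitely many unit vectors in $\mathcal X$ such that each $\theta_1\in Y_1$ takes a value of at least $\frac12\|\theta_1\|$ on one of them. Their annihilator $Y\subset\mathcal X^*$ is infinite-dimensional. For $\theta_1\in Y_1$ and $\theta_2\in Y$ we have
$$
\|\theta_1\|\le2\|\theta_1+\theta_2\|,\qquad\|\theta_2\|\le3\|\theta_1+\theta_2\| .
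$$
Take $\iota:\mathbb R^n\to Y$ from Dvoretzky's theorem, and define $\pi_2$ by $\langle\xi,\pi_2w\rangle=\langle\iota\xi,w\rangle$.

Given $z$ and $h$, the functional $\theta_1+\iota\xi\mapsto\langle\theta_1,z\rangle+\langle\xi,h\rangle$ on $Y_1\oplus\iota\mathbb R^n$ has norm at most $2\|z\|_Z+6|h|$. Choose $d_0$ so that restriction to $\mathbb R^{d_0}$ preserves at least half the norm of every element of the finite-dimensional space $Y_1\oplus\iota\mathbb R^n$. The Hahn–Banach theorem in $(\mathbb R^{d_0})^*$ then gives the required $w$. ∎

The second lemma is the standard certificate of distortion (Lindenstrauss and Pełczyński, 1968). We include the short proof.

**Lemma 9.** *If $\|\cdot\|_Z$ has distortion $a$, there are finite families $(x_j)$ and $(y_i)$ such that $\Sigma=\sum_jx_jx_j^\top$ is nonsingular and*
$$
\sum_iy_iy_i^\top\preceq\Sigma,\qquad\sum_j\|x_j\|_Z^2\le1,\qquad\sum_i\|y_i\|_Z^2=a^2/4 .
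$$

*Proof.* Let $\mathcal C=\mathrm{conv}\{xx^\top:\|x\|_Z=1\}$, and let $\mathcal P$ be the positive semidefinite cone. Suppose that the compact convex set $a^2\mathcal C$ and the closed convex set $\mathcal C-\mathcal P$ were disjoint. A strictly separating symmetric matrix $H$ would be positive semidefinite and would satisfy
$$
a^2\min_{\|y\|_Z=1}y^\top Hy>\max_{\|x\|_Z=1}x^\top Hx .
$$
The Euclidean norm defined by $H$ would show that the distortion is less than $a$. Hence the two sets meet.

This gives families with $\sum_iy_iy_i^\top\preceq\sum_jx_jx_j^\top$, $\sum_j\|x_j\|_Z^2=1$ and $\sum_i\|y_i\|_Z^2=a^2$. Halve all the vectors, and add small multiples of the standard basis vectors to $(x_j)$. ∎

The third lemma linearizes an approximate retraction.

**Lemma 10.** *Let $E\subset\mathbb R^d$ be a subspace, let $Q:\mathbb R^d\to\mathbb R^n$ be linear with $Q(E)=\mathbb R^n$, and let $K=E\cap\ker Q$. Let $\varphi:\mathbb R^n\to[0,\infty)$ be continuous and $2$-homogeneous. Suppose that $P:E\to\mathbb R^d$ satisfies (a) and (b) of Lemma 1, and that $|QP(w)|^2\le\varphi(Qw)$ on $E$. Then, for every nondegenerate centered Gaussian vector $g$ in $\mathbb R^n$, there is a linear map $U:\mathbb R^n\to\mathbb R^d$ with*
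$$
\|UQw\|\le(\Lambda+1)\|w\|\quad(w\in E),\qquad\mathbb E|(QU-I)g|^2\le\mathbb E\varphi(g).
$$

*Proof.* Let $B(w)$ be the limit of $w-P(jw)/j$ as $j\to\infty$ along a free ultrafilter. Then $B$ is $(\Lambda+1)$-Lipschitz on $E$, vanishes on $K$, and satisfies
$$
|QB(w)-Qw|^2\le\varphi(Qw).
$$

Let $J:\mathbb R^n\to E$ be linear with $QJ=I$, and let $k$ be an independent standard Gaussian vector in $K$. For $t>0$, the Gaussian vector $Jg+tk$ is nondegenerate in $E$. The average derivative
$$
\Xi_t=\mathbb E\,DB(Jg+tk)
$$
is therefore a linear map from $E$ to $\mathbb R^d$ of norm at most $\Lambda+1$.

For $v\in K$, Gaussian integration by parts gives
$$
\Xi_tv=t^{-1}\,\mathbb E[B(Jg+tk)\langle k,v\rangle].
$$
Since $B(tk)=0$, we have $\|B(Jg+tk)\|\le(\Lambda+1)\|Jg\|$. Hence $\Xi_tv\to0$ as $t\to\infty$.

Next put $f_t(y)=\mathbb E_k\,QB(Jy+tk)-y$, so that $|f_t(y)|^2\le\varphi(y)$. Integration by parts gives
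$$
\mathbb E[f_t(g)g^\top]=(Q\Xi_tJ-I)\,\mathbb E[gg^\top].
$$
Thus $(Q\Xi_tJ-I)g$ is the orthogonal projection in $L^2$ of $f_t(g)$ onto the linear functions of $g$. It follows that
$$
\mathbb E|(Q\Xi_tJ-I)g|^2\le\mathbb E\varphi(g).
$$

Let $\Xi$ be a limit point of $\Xi_t$ as $t\to\infty$, and put $U=\Xi J$. For $w\in E$ we have $w-JQw\in K$, and $\Xi$ vanishes on $K$. So $UQ=\Xi$ on $E$, and both claims follow. ∎

### B.2 Proof of Theorem 2

Take $n,d_0,a,\pi_1,\pi_2$ from Lemma 8, and $(x_j),(y_i),\Sigma$ from Lemma 9. Let $E=\mathbb R^{d_0}$ and $g\sim\mathcal N(0,\Sigma)$. For every linear map $M$ into a Euclidean space,
$$
\sum_i|My_i|^2\le\sum_j|Mx_j|^2=\mathbb E|Mg|^2. \tag{8}
$$
In particular, $\sum_i|y_i|^2\le\mathbb E|g|^2\le1$.

Let $C_1=9$ in part (i). In part (ii) let $C_1=C_2\beta$, where $C_2\ge1$ is an absolute constant determined below. Put
$$
\mu=\frac{\sqrt\tau}{16C_1}.
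$$
We will show that $\delta_A(\varepsilon)\le\Lambda\varepsilon$ implies $\Lambda+1\ge\mu/96$, which proves the theorem. We may assume $\mu\ge1$.

**Construction.** On $\mathbb R^d$ define
$$
Q=\pi_1+\pi_2/\mu,\qquad F_0(w)=\frac L{16}|Qw|^2 .
$$
Since $|Qw|\le2\|w\|$, the function $F_0$ is $\frac L2$-smooth. Applying Lemma 8 to the pairs $(y,0)$ and $(0,\mu y)$ gives
$$
\min\{\|w\|:w\in E,\ Qw=y\}\le12\min\{\|y\|_Z,\ \mu|y|\}. \tag{9}
$$

We use Lemma 1 with $\bar w=0$ and $m=d-d_0$. Because $Q(E)=\mathbb R^n$, we have $E+\ker Q=\mathbb R^d$. So $G_0$ maps $\ker Q$ onto $\mathbb R^m$, and $K=E\cap\ker Q$.

We will choose the vectors $u_j$ so that $\Psi_\infty(v,w)=\psi(w-v)$, where $\psi$ is the square of a seminorm, and so that
$$
\bar\psi(y):=\inf\{\psi(w):w\in E,\ Qw=y\}\quad\text{satisfies}\quad\mathbb E\bar\psi(g)\le C_1^2\mu^2. \tag{10}
$$

**Verifying (10) in part (i).** Let each $u_j$ be a standard Gaussian vector. Then $\psi=\frac12\|\cdot\|^2$, and (9) gives $\bar\psi(y)\le72\mu^2|y|^2$.

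**Verifying (10) in part (ii).** Let $R^*$ be the convex conjugate of the restriction of $R$ to $E$. It is $1$-smooth on $E^*$, vanishes at $0$, and satisfies $R^*(\theta)\ge\|\theta\|^2/(2\beta)$. For independent centered $\theta_i$, applying smoothness to one summand at a time gives
$$
\frac1{2\beta}\,\mathbb E\Big\|\sum_i\theta_i\Big\|^2\le\mathbb ER^*\Big(\sum_i\theta_i\Big)\le\frac12\sum_i\mathbb E\|\theta_i\|^2 .
$$
So Maurey's theorem applies to $E^*$. By (9), $\|Q^\top\xi\|_{E^*}\ge|\xi|/(12\mu)$. Extend the operator $Q^\top\xi\mapsto\xi$ to $E^*$ and take its adjoint. This gives a linear map $J:\mathbb R^n\to E$ with $QJ=I$ and $\|J\|\le12C\mu\sqrt\beta$.

Let $\Gamma=Jg+g'$, where $g'$ is an independent nondegenerate centered Gaussian vector in $\mathbb R^d$. Take $g'$ small enough that $\mathbb E\|\Gamma\|^2\le4\|J\|^2$. Put $R_s(w)=\mathbb ER(w+s\Gamma)$, so that
$$
\mathbb ED_R(s\Gamma+v,s\Gamma+w)=D_{R_s}(v,w).
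$$
Differentiating the Gaussian density, and using the quadratic growth of $R$, gives $\nabla^kR_s=O(s^{2-k})$ locally uniformly as $s\to\infty$. So the third derivatives tend to zero, and along some sequence $s_j\to\infty$ the matrices $\nabla^2R_{s_j}(0)$ converge to some $H\succeq0$. With $u_j=s_j\Gamma$, we obtain the required locally uniform convergence, with $\psi(w)=\frac12w^\top Hw$.

Integration by parts and convexity give
$$
\mathbb E[\Gamma^\top\nabla^2R_s(0)\Gamma]=\frac{\mathbb E\langle\nabla R(s\Gamma),\Gamma\rangle}s\le\frac{\mathbb E[R(2s\Gamma)-R(s\Gamma)]}{s^2}\le2\beta\,\mathbb E\|\Gamma\|^2 .
$$
Consequently
$$
\mathbb E\bar\psi(g)\le\mathbb E\psi(Jg)\le\mathbb E\psi(\Gamma)\le4\beta\|J\|^2\le(24C\beta\mu)^2 .
$$
This is (10) with $C_2=\max\{1,24C\}$.

**Linearization.** Let $P$ be the map given by Lemma 1. Minimizing (c) over $v\in K$ gives $|QP(w)|^2\le16\bar\psi(Qw)/\tau$ for $w\in E$. Write $\Lambda'=\Lambda+1$. Lemma 10, together with (9) and (10), gives a linear map $U$ with
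$$
\|Uy\|\le12\Lambda'\min\{\|y\|_Z,\ \mu|y|\},\qquad\mathbb E|(QU-I)g|^2\le\frac{16C_1^2\mu^2}\tau=\frac1{16}.
$$

**Conclusion.** We apply the identity $y=\pi_1Uy+\pi_2Uy/\mu+(I-QU)y$ to the family $(y_i)$. By (8), the three terms satisfy
$$
\begin{aligned}
\Big(\sum_i\|\pi_1Uy_i\|_Z^2\Big)^{1/2}&\le12\Lambda'\mu\Big(\sum_i|y_i|^2\Big)^{1/2}\le12\Lambda'\mu,\\
\frac1\mu\Big(\sum_i\|\pi_2Uy_i\|_Z^2\Big)^{1/2}&\le\frac a\mu\Big(\sum_j|\pi_2Ux_j|^2\Big)^{1/2}\le\frac{12a\Lambda'}\mu\Big(\sum_j\|x_j\|_Z^2\Big)^{1/2}\le\frac{12a\Lambda'}\mu,\\
\Big(\sum_i\|(I-QU)y_i\|_Z^2\Big)^{1/2}&\le a\big(\mathbb E|(QU-I)g|^2\big)^{1/2}\le\frac a4 .
\end{aligned}
$$
Since $(\sum_i\|y_i\|_Z^2)^{1/2}=a/2$, the triangle inequality gives
$$
\frac a4\le12\Lambda'\mu+\frac{12a\Lambda'}\mu\le\frac{24a\Lambda'}\mu .
$$
The last step uses $\mu^2\le\tau\le a$. Hence $\Lambda'\ge\mu/96$. The only objectives used were the convex quadratics $F_{G,u}$ of Appendix A. ∎

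## C Proofs for Section 5

### C.1 Proof of Lemma 5

Fix $\theta$. After dividing $\theta$ by $\beta$, we have $\Pi_\theta(x)=x+z(x)$, where $z(x)$ minimizes $\langle\theta,z\rangle+\frac12\|z\|_p^2$ subject to $z\ge-x$ and $\sum_iz_i=0$.

For $s>0$, let $z(x,s)$ minimize the separable function $\langle\theta,z\rangle+\frac1ps^{1-p}\|z\|_p^p$ under the same constraints. With $\phi(u)=\mathrm{sign}(u)|u|^{q-1}$, the KKT conditions give
$$
z_i(x,s)=\max\{s\,\phi(\nu-\theta_i),\,-x_i\},
$$
where $\nu$ is chosen so that the coordinates sum to zero.

Suppose we change $x$ or $s$ while keeping $\nu$ fixed. Restoring the zero sum by adjusting $\nu$ moves all coordinates in the same direction, so it at most doubles the $\ell_1$ change. Therefore, for $s'\le s$,
$$
\begin{aligned}
\|z(x,s)-z(x',s)\|_1&\le2\|x-x'\|_1,\\
\|z(x,s)-z(x,s')\|_1&\le2(1-s'/s)\,\|z(x,s)\|_1 .
\end{aligned} \tag{11}
$$
Also, $\|z(x,s)\|_p$ is nondecreasing in $s$, because the weight of the penalty decreases.

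Let $\rho=\|z(x)\|_p$. Comparing the optimality conditions of the two problems shows that $z(x)=z(x,\rho^{2-q})$ if $\rho>0$. If $\rho=0$, then $z(x,s)=0$ for all $s$.

Now let $\|x-x'\|_1=\varepsilon$ and $\rho'=\|z(x')\|_p$. We may assume that $\rho\le\rho'$ and $\rho'>0$. Put $s'=(\rho')^{2-q}$. If $\rho=0$, then (11) at $s'$ gives $\|z(x)-z(x')\|_1\le2\varepsilon$.

If $\rho>0$, put $s=\rho^{2-q}\ge s'$. Then $\rho'\le\|z(x',s)\|_p\le\rho+2\varepsilon$, and so
$$
1-s'/s\le(q-2)\log(\rho'/\rho)\le2(q-2)\varepsilon/\rho .
$$
Since $\|z(x)\|_1\le e\rho$, (11) gives $\|z(x)-z(x')\|_1\le(4e(q-2)+2)\varepsilon$. In both cases $\|\Pi_\theta(x)-\Pi_\theta(x')\|_1\le11q\varepsilon$.

For the second claim, note that $|R(w-x)-R(w-x')|\le2\beta\varepsilon$ for all $w\in\Delta_d$. Adding the strong convexity inequalities of the two proximal problems gives
$$
\lambda\|\mathrm{prox}(x)-\mathrm{prox}(x')\|_1^2\le4\lambda\beta\varepsilon . \qquad ∎
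$$

### C.2 Proof of Theorem 6

**The inner loop.** Fix the center $x$. Put $h(w)=\lambda R(w-x)$, $\Phi=F+h$ and $l_k(w)=F(y_k)+\langle\nabla F(y_k),w-y_k\rangle$. The point $v_k$ minimizes
$$
M_k=\sum_{i\le k}\alpha_il_i+(1+S_k)h
$$
over $\mathcal W$. We show by induction that $M_k(v_k)\ge S_k\Phi(x_k)$. This is clear for $k=0$.

For the inductive step, use the strong convexity of $M_{k-1}$, the inequality $F\ge l_k$, and the convexity of $h$:
$$
\begin{aligned}
M_k(v_k)&\ge S_{k-1}\Phi(x_{k-1})+\frac{\lambda(1+S_{k-1})}2\|v_k-v_{k-1}\|^2+\alpha_k(l_k+h)(v_k)\\
&\ge S_k\Big[(l_k+h)(x_k)+\frac{\lambda(1+S_{k-1})S_k}{2\alpha_k^2}\|x_k-y_k\|^2\Big].
\end{aligned}
$$
We have $\alpha_1=1/\kappa$, and $\alpha_k=S_{k-1}/\sqrt\kappa$ for $k\ge2$. In both cases $\lambda(1+S_{k-1})S_k\ge L\alpha_k^2$. By smoothness, the bracket is at least $\Phi(x_k)$, which completes the induction.

Since $M_N\le S_N\Phi+h$, it follows that $\Phi(x_N)\le\Phi(w)+h(w)/S_N$ for every $w\in\mathcal W$. Write $\mathrm{out}(x)=x_N$, $\rho(x)=\|\mathrm{prox}(x)-x\|$ and $\zeta=\sqrt{\beta/S_N}$. Assume $S_N\ge1$. Taking $w=w^\star$ and then $w=\mathrm{prox}(x)$ gives
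$$
F(x_N)+h(x_N)\le F^\star+2h(w^\star),\qquad\|\mathrm{out}(x)-\mathrm{prox}(x)\|\le\zeta\rho(x). \tag{12}
$$

The first inequality gives $F(x_N)-F^\star\le L\|w^\star-x\|^2/(5\tau)$. Moreover, $h(\mathrm{prox}(x))\le h(w^\star)$ implies $\rho(x)\le\sqrt\beta\,\|w^\star-x\|$. Applying the second inequality at $w_0$ and at $w_0'$ now proves the claims about the deterministic variant.

**Accuracy of the randomized algorithm.** The function $F$ is $L$-smooth for $|\cdot|_\circ$. Hence the projected gradient step $x\mapsto x^+$ is nonexpansive in that norm, and it fixes minimizers. It follows that $t$ is $\frac14$-Lipschitz for $\|\cdot\|$, and that $t(w_0)\le\frac14\|w_0-w^\star\|$. On the simplex $t\le\frac12$, so the center is feasible.

In both settings $\|x-w_0\|\le2t(w_0)\le\frac12\|w_0-w^\star\|$. Therefore
$$
F(x_N)-F^\star\le\frac{9L}{20\tau}\|w^\star-w_0\|^2,
$$
which gives norm rate $\tau$.

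By (12) we also have $h(x_N)\le2h(w^\star)$. If $w_0$ is a minimizer, this forces $x_N=x=w_0$, so the algorithm is conservative. On the simplex it gives $\|x_N-x\|_1\le e\sqrt2\,\|w^\star-x\|_1$. By Pinsker's inequality,
$$
\|x_N-w_0\|_1\le\big(\tfrac32e\sqrt2+\tfrac12\big)\|w^\star-w_0\|_1\le9\sqrt{\mathrm{KL}(w^\star\|w_0)} .
$$

**The noise scale controls the error.** By its optimality condition, $x^+$ minimizes $F-\langle\theta,\cdot\rangle$ over $\mathcal W$, where
$$
\theta=\nabla F(x^+)-\nabla F(x)-L\langle x^+-x,\cdot\rangle_\circ,\qquad\|\theta\|_*\le2\sqrt d\,L\,|x-x^+|_\circ .
$$
It therefore also minimizes $F-\langle\theta,\cdot\rangle+\lambda R(\cdot-x^+)$. Strong convexity then gives $\rho(x^+)\le\|\theta\|_*/\lambda$.

Let $\Lambda_0$ be the Lipschitz constant of $\mathrm{prox}$ given by Lemma 4. The function $\rho$ is $(\Lambda_0+1)$-Lipschitz, so for all $x\in\mathcal W$,
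$$
\rho(x)\le C_3\,t(x),\qquad C_3=8\sqrt d\,(2\sqrt d\,\kappa+\Lambda_0+1).
$$
Choose $N$ so that $\zeta\le1/(8dC_3)$. This takes $N=O(\sqrt\kappa\log(d\kappa))$ steps and implies $S_N\ge1$.

**Stability.** Let $\|w_0-w_0'\|\le\varepsilon$, and let $\nu,\nu'$ be the laws of the two centers. Assume $t=t(w_0)\ge t'=t(w_0')$. If $t=0$, both runs return their inputs, so assume $t>0$.

Each law is uniform on a scaled copy of one convex body, the unit ball or the simplex, with scales $t$ and $t'\ge t-\varepsilon/4$. If $t>\frac54\varepsilon$, the intersection of the two supports contains a copy of scale $t-\frac54\varepsilon$. For balls this follows from the triangle inequality. On the simplex the supports are $\{w\in\Delta_d:w\ge(1-t)w_0\}$ and $\{w\in\Delta_d:w\ge(1-t')w_0'\}$, and their intersection is a copy of scale at least
$$
t-\|(1-t)w_0-(1-t')w_0'\|_1\ge t-\tfrac54\varepsilon .
$$
In all cases, therefore,
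$$
\mathrm{TV}(\nu,\nu')\le1-\Big(1-\frac{5\varepsilon}{4t}\Big)_+^d\le\frac{2d\varepsilon}t .
$$

Let $f$ be $1$-Lipschitz. On both supports $t(\cdot)\le2t$, so (12) gives $|f\circ\mathrm{out}-f\circ\mathrm{prox}|\le2\zeta C_3t$ there. Hence
$$
\Big|\int(f\circ\mathrm{out}-f\circ\mathrm{prox})\,d(\nu-\nu')\Big|\le4\zeta C_3t\cdot\frac{2d\varepsilon}t\le\varepsilon .
$$
Using the same $\xi$ in both runs keeps the centers within distance $2\varepsilon$, so
$$
\Big|\int f\circ\mathrm{prox}\,d(\nu-\nu')\Big|\le\omega(2\varepsilon).
$$
Kantorovich–Rubinstein duality now gives
$$
\delta_A(w_0,\varepsilon)\le\omega(2\varepsilon)+\varepsilon. \tag{13}
$$

On $\mathbb R^d$, Lemma 4 bounds the right side by $(3+\sqrt\kappa)\varepsilon$, which is part (i). On the simplex we may assume $\varepsilon\le2$, and Lemmas 4 and 5 bound it by
$$
\min\{11q(2+\sqrt\kappa)\varepsilon,\ 2\sqrt{2\beta\varepsilon}\}+\varepsilon .
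$$
Since $q$ and $\beta$ are $O(\log d)$ and $\kappa=5\beta\tau$, this is part (ii). ∎
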